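# When Polarized News Agencies Polarize the Public: A Characterization for Cyber-Social Networks with Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mao, Bolouki and Akyol introduced a model in which individuals discount a news agency by a function $g$ of its distance from their own opinion. On one network, they observed numerically that the public becomes more polarized as two agencies move apart. We study when this holds on every network, assuming that each individual's news sources and the law of the innate opinions are symmetric about the neutral opinion. For independent uniform innate opinions, all joint moments of the equilibrium are nondecreasing in the distance between the agencies, on every contractive network, if and only if $g(r)=\beta-\sum_{k\ge1}c_kr^{2k}$ with all $c_k\ge0$. The same condition characterizes monotonicity of the mean-square opinion alone when innate opinions may be correlated with nonnegative mixed moments. The linear weights of the original experiment lie outside this class. For them, with independent innate opinions, agencies at the two extremes always maximize the mean-square opinion, and no other comparison between two distances holds in general. Even with uniform innate opinions, while the agencies stay inside the interquartile range, the polarization curve can approximate any nonnegative continuous function up to scale. Finally, every weight function with $g'(0)<0$ has a homogeneous undirected network on which splitting a centrist press lowers the variance of opinions.

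## 1 INTRODUCTION

Whether divided news media produce a divided public is a long-standing question in political communication [3]. The usual argument that they do rests on confirmation bias: a person who hears both sides gives more weight to the nearer one and is drawn toward it. People also listen to each other, however, so the argument has to survive the social network.

Mao, Bolouki and Akyol [1] gave a model in which this can be tested. They added news agencies with distance-dependent influence to the Friedkin–Johnsen dynamics [2] and gave a contraction condition for a unique equilibrium. They then simulated Krackhardt's advice network with linear weights and uniform innate opinions, and found that the variance of opinions grows with the distance between two opposed agencies. We ask whether this is a consequence of confirmation bias or a feature of that network.

Later work on the model has not addressed this question. The study [4] finds the equilibrium in closed form when two sources lie outside the range of the innate opinions, and solves a game between them. The study [5] extends [1] to several topics. Two opposed sources are analyzed in [6], and opinion variances on random graphs in [7], in models whose influence weights do not depend on current opinions. The polarization theorems of [8], [9] concern bias between peers. Bounded-confidence models with external sources are studied in [10], [11], and [10] reports non-monotone effects of radical sources in simulations. We know of no result that identifies the forms of confirmation bias under which polarized news polarizes every network.

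We prove the following, for news sources and innate opinions that are symmetric about the center. Table 1 gives a summary.

- We identify a class $\mathcal G$ of weight functions for which polarizing the news cannot lower any joint moment of public opinion, on any directed network, provided the innate opinions have nonnegative mixed moments. No other weight function has this property.
- For linear weights and independent innate opinions, we determine all comparisons between two distances that hold for the mean-square opinion on every network. The extreme distance is a maximizer, and the other distances can be ranked arbitrarily.
- For each of the three weight functions used in [1], the observed effect can be reversed with identical individuals, symmetric weights, uniform innate opinions and the contraction condition of [1].

Table 1. Effect of Polarizing the News Agencies

| Weight function | Innate opinions | Result |
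|---|---|---|
| In $\mathcal G$, e.g., $\beta-\gamma r^2$ | Nonnegative mixed moments | No joint moment falls (Theorem 1) |
| Not in $\mathcal G$ | Independent uniform | Some joint moment can fall (Theorem 2) |
| $\beta-\gamma r$ | Independent | Extreme news maximizes the mean square (Theorem 3) |
| $\beta-\gamma r$ | Independent uniform | Any curve, up to scale, inside the quartiles (Theorem 4) |
| $g'(0)<0$ | Independent uniform | Variance can fall on undirected networks (Theorem 5) |

Proving a correlation inequality by expansion into nonnegative terms goes back to Griffiths and Ginibre [12], [13]. Our converse is in the spirit of Schoenberg's theorem on functions that preserve positivity [14]. Theorem 4 is an analogue of the Sonnenschein–Mantel–Debreu theorem on excess demand [15].

Section 2 sets up the problem. Sections 3 and 4 treat general and linear weight functions, Section 5 treats homogeneous networks, and Section 6 concludes.

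## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

We translate the opinion interval $[0,1]$ of [1] to $J=[-\frac12,\frac12]$, so that $0$ is neutral, and write $J^\circ$ for its interior. The mean of the entries of a vector $x$ is $\bar x$, and $\delta_y$ is the point mass at $y$. We set $\operatorname{clip}_d(x)=\max\{-d,\min\{x,d\}\}$.

Let $\mathcal P$ be the set of power series in $s=(s_1,\dots,s_n)$ that have nonnegative coefficients and converge at $(\frac12,\dots,\frac12)$. Such series converge absolutely and uniformly on $J^n$. We write $f\preceq \tilde f$ if $\tilde f-f\in\mathcal P$. On $\mathcal P$, sums and products preserve this order.

### 2.2 Auxiliary Lemmas

***Lemma 1 (Bernstein [16], Pringsheim [17]).*** A smooth function on $[0,R)$ that is nonnegative together with all its derivatives equals its Maclaurin series there. A power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$.

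The next lemma is a multivariate form of a standard fact about the dispersive order [18].

***Lemma 2.*** Let $s_1,\dots,s_n\in J$ be independent with mean zero. Let $f$ be nondecreasing and $L_j$-Lipschitz in $s_j$ for each $j$. Then $E\varphi(f-Ef)\le E\varphi(\sum_jL_js_j)$ for every convex $\varphi:\mathbb R\to\mathbb R$.

*Proof:* For $n=1$, both $u=f-Ef$ and $v=L_1s_1-u$ are nondecreasing in $s_1$ and have mean zero. With $\varphi'$ the right derivative, $\varphi(u+v)\ge\varphi(u)+\varphi'(u)v$. Chebyshev's association inequality gives $E[\varphi'(u)v]\ge0$.

For $n>1$, let $f_0$ be the average of $f$ over $s_n$. The case $n=1$, applied conditionally, gives $E\varphi(f-Ef)\le E\varphi(f_0-Ef_0+L_ns_n)$. Apply the induction hypothesis to $f_0$ and the convex function $t\mapsto E\varphi(t+L_ns_n)$. □

### 2.3 Problem Formulation

There are $n$ individuals with innate opinions $s_i\in J$, and finitely many agencies with opinions $y_k\in J$. Following [1], opinions evolve as

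$$x_i(t+1)=\alpha_i(x_i(t))s_i+\sum_jw_{ij}x_j(t)+\sum_kb_{ik}\,g(|x_i(t)-y_k|)\,y_k,\tag{1}$$

where

I) $W=[w_{ij}]\ge0$ contains the social weights, and $a_i=1-\sum_jw_{ij}$;

II) the weight function $g:[0,1]\to[0,\infty)$ is nonincreasing and $\ell$-Lipschitz, with $\beta=g(0)>0$;

III) $b_{ik}\ge0$ is the exposure of individual $i$ to agency $k$, so that $b_{ik}g$ is the function $g_{ik}$ of [1];

IV) the resistance is $\alpha_i(x)=a_i-\sum_kb_{ik}g(|x-y_k|)$.

The *news diet* of individual $i$ is the measure $\mu_i=\sum_kb_{ik}\delta_{y_k}$, and $m_i$ is its mass. The following assumption holds throughout.

***Assumption 1.*** For every $i$, we have $a_i>0$ and $a_i\ge\beta m_i$, and $\mu_i$ is symmetric about $0$. The random vectors $s$ and $-s$ have the same law.

The update (1) is then a convex combination, so it preserves $J^n$. Put $q(r)=\beta-g(|r|)$. By the symmetry of $\mu_i$, (1) becomes $x_i(t+1)=[Wx(t)]_i+H_i(x_i(t),s_i)$, where

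$$H_i(x,s)=(a_i-\beta m_i)s+\int q(x+y)(s+y)\,d\mu_i(y).\tag{2}$$

Without confirmation bias $q=0$, and the positions of the agencies have no effect.

A network is *contractive* if the update is a contraction in the maximum norm, uniformly in $s$. Since $H_i$ is $\ell m_i$-Lipschitz in $x$, this holds when $\ell m_i<a_i$ for all $i$. The condition of [1] uses the $l_1$ norm, and we use it in the form

$$\rho:=\|W\|_1+2\ell\max_im_i<1.\tag{3}$$

We denote by $x=x(s)$ the limit of (1) from $x(0)=0$. It exists in every case considered below and is odd in $s$, so $Ex=0$. Under either contraction condition it is the unique equilibrium. We measure public polarization by

$$P=\frac1n\sum_iEx_i^2,\qquad V=\frac1n\sum_iE(x_i-\bar x)^2=P-E\bar x^2.$$

The second quantity is the sample variance used in [1].

***Remark 1.*** Replacing a network by $k$ disjoint independent copies leaves $P$ unchanged and divides $E\bar x^2$ by $k$. Hence $V\to P$ as $k\to\infty$, uniformly in the diets.

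A *two-agency network* has $\mu_i=\lambda_i(\delta_{-d}+\delta_d)$, where the $\lambda_i\ge0$ are fixed and $d\in[0,\frac12]$ varies. We then write $P(d)$ and $V(d)$, and "contractive" refers to all $d$. This is the experiment of [1], except that the two positions are fixed and mirrored rather than drawn at random.

*Definition 1 (Polarized Diets).* A diet $\tilde\mu$ is *more polarized* than $\mu$ if it has the same mass and $\int y^{2k}d\tilde\mu\ge\int y^{2k}d\mu$ for all $k\ge1$.

This covers moving mirrored agencies outward, and every symmetric mean-preserving spread.

*Definition 2 (Aligned Opinions).* The innate opinions are *aligned* if $E\prod_is_i^{k_i}\ge0$ for all integers $k_i\ge0$.

Independent symmetric opinions are aligned. So are their nonnegative linear combinations, for example an individual term plus a term shared by a community.

## 3 GENERAL WEIGHT FUNCTIONS

Let $\mathcal G$ be the class of weight functions of the form

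$$g(r)=\beta-\sum_{k\ge1}c_kr^{2k},\qquad c_k\ge0,\quad 0\le r\le1.\tag{4}$$

***Example 1.*** The functions $\beta-\gamma r^2$ with $0\le\gamma\le\beta$, and $\ln(2-r^2)$, belong to $\mathcal G$. The linear, logarithmic and sine weights of [1] do not, and neither does a Gaussian of any width.

### 3.1 Comparison of News Diets

***Theorem 1.*** Let $g\in\mathcal G$. On every network, contractive or not, (1) converges from $x(0)=0$ for every $s\in J^n$.

Suppose further that the innate opinions are aligned. Replace each diet $\mu_i$ by a more polarized diet $\tilde\mu_i$, and let $\tilde x$ be the new limit. Then

$$E\prod_i\tilde x_i^{k_i}\ \ge\ E\prod_ix_i^{k_i}\ \ge\ 0\tag{5}$$

for all integers $k_i\ge0$. In particular, $\tilde P\ge P$.

*Proof:* Substituting (4) into (2) gives

$$H_i(x,s)=(a_i-\beta m_i)s+\sum_{k\ge1}c_k\int(x+y)^{2k}(s+y)\,d\mu_i(y).$$

We have $\sum_kc_k\le\beta$ and $|x|+|y|\le1$, so the expansion in monomials converges absolutely on $J^2$. The odd moments of $\mu_i$ vanish. Hence every coefficient of $H_i$ is nonnegative and is at most the corresponding coefficient of $\tilde H_i$. Consequently, if $0\preceq f\preceq\tilde f$ and $\tilde f(\frac12,\dots,\frac12)\le\frac12$, then

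$$0\preceq H_i(f,s_i)\preceq\tilde H_i(f,s_i)\preceq\tilde H_i(\tilde f,s_i).\tag{6}$$

Both trajectories stay in $J^n$ when $s=(\frac12,\dots,\frac12)$, so (6) can be applied at every step. Induction from $x(0)=\tilde x(0)=0$ yields

$$0\preceq x_i(t)\preceq x_i(t+1),\qquad x_i(t)\preceq\tilde x_i(t).$$

The coefficients of $x_i(t)$ increase with $t$, while its value at $(\frac12,\dots,\frac12)$ stays at most $\frac12$. By monotone convergence, $x_i(t)$ converges uniformly on $J^n$ to a series $x_i\in\mathcal P$. The same holds for $\tilde x_i(t)$, and $x_i\preceq\tilde x_i$.

Thus $0\preceq\prod_ix_i^{k_i}\preceq\prod_i\tilde x_i^{k_i}$. Under an aligned law every member of $\mathcal P$ has nonnegative expectation, which proves (5). □

The same holds for $V$ up to a correction of order $1/n$, with an explicit gain.

*Corollary 1.* In Theorem 1, suppose that the $s_i$ are independent and (3) holds. Then

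$$\tilde V-V\ge\frac1n\sum_i\big(\tilde\alpha_i(0)^2-\alpha_i(0)^2\big)Es_i^2-\frac1{4n(1-\rho)^2},$$

where $\tilde\alpha_i(0)-\alpha_i(0)=\int q\,d(\tilde\mu_i-\mu_i)\ge0$.

*Proof:* Since $H_i(0,s)=\alpha_i(0)s$, the equilibrium equations and the coefficient comparison above give $\tilde x_i\pm x_i\succeq(\tilde\alpha_i(0)\pm\alpha_i(0))s_i$. Multiplying the two relations and taking expectations bounds $\tilde P-P$ below by the first term.

By (3), the map $s\mapsto\tilde x(s)$ is $(1-\rho)^{-1}$-Lipschitz in $l_1$. The mean of $\tilde x$ is therefore $(n(1-\rho))^{-1}$-Lipschitz in each $s_j$. The Efron–Stein inequality bounds its variance by the second term. □

The expansion also tells a regulator which agencies to moderate.

*Corollary 2.* Let $g\in\mathcal G$, let $s$ be aligned, and let $\mu_i=\sum_l\lambda_{il}(\delta_{-d_l}+\delta_{d_l})$. The decrease in $P$ obtained by setting $d_l=0$ for $l\in S$ is a nondecreasing submodular function of $S$. Hence, by [19], choosing $k$ pairs greedily achieves at least $1-1/e$ of the best decrease possible with $k$ pairs.

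*Proof:* Treat the $d_l$ as further variables in the proof of Theorem 1. Then $P$ is a power series in the $d_l$ with nonnegative coefficients. The decrease is the sum of the terms that contain a variable indexed by $S$, which is a weighted coverage function. □

### 3.2 Characterization

***Theorem 2.*** For a weight function $g$, the following are equivalent.

a) $g\in\mathcal G$.

b) In every contractive two-agency network with independent uniform innate opinions, $E\prod_{i\in S}x_i$ is nondecreasing in $d$ for every set $S$ of individuals.

c) In every contractive two-agency network with aligned innate opinions, $P(d)$ is nondecreasing.

If $g\notin\mathcal G$, some network as in c) has $P(d)<P(0)$ and $V(d)<V(0)$ for some $d>0$.

*Proof:* Theorem 1 shows that a) implies b) and c). For the converses we use only comparisons with $d=0$, so the last assertion will follow by Remark 1.

In a two-agency network $H_i(x,s)=a_is+\lambda_iG_d(x,s)$, where

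$$G_d(x,s)=\big(q(x+d)+q(x-d)-2\beta\big)s+K_d(x),\qquad K_d(x)=d\big(q(x+d)-q(x-d)\big).$$

The function $K_d$ is odd, and $K_0=0$.

*Step 1: a test network.* Fix $d\in(0,\frac12]$, an odd integer $p\ge1$, and $z,h>0$ with $z+ph<\frac12$. Call an individual a *root* if she follows no peers and no agencies, so that her opinion is her innate opinion. Take roots $0,\dots,p$, another $N$ roots, and one individual $T$. All have independent uniform innate opinions.

Choose $0<a<1-2z-2ph$. Individual $T$ gives weight $2z$ to root $0$ and weight $2h$ to each of the roots $1,\dots,p$. She divides weight $1-a-2z-2ph$ evenly among the other roots and has exposure $\lambda$. For small $\lambda$ the network satisfies Assumption 1 and is contractive.

Let $v$ be the opinion of $T$ when $\lambda=0$. From $x_T=v+\lambda G_d(x_T,s_T)$ we get, uniformly in $s$,

$$x_T|_d-x_T|_0=\lambda\Delta+O(\lambda^2),\qquad\Delta=G_d(v,s_T)-G_0(v,s_T).$$

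Put $\varepsilon_j=2s_j$ and $\chi=\varepsilon_1\cdots\varepsilon_p$. We claim that $E[\chi\Delta]\ge0$. Under b), this follows by taking $S=\{1,\dots,p,T\}$ and letting $\lambda\to0$.

Under c), add $M\ge2$ individuals who have innate opinion $\chi/2$, follow no agencies, and give weight $\eta=M^{-1/2}$ to $T$. The enlarged law is symmetric because $p$ is odd. It is aligned because each innate opinion is a positive multiple of a monomial in independent symmetric variables. Each new individual holds the opinion $(1-\eta)\chi/2+\eta x_T$, so

$$n\big(P(d)-P(0)\big)=\lambda\Big((\sqrt M-1)E[\chi\Delta]+4E[v\Delta]\Big)+O(\lambda^2).$$

Letting $\lambda\to0$ and then $M\to\infty$ proves the claim.

Now let $N\to\infty$ and $a\to0$. Then $v$ converges in $L^2$ to $z\varepsilon_0+h\sum_{j=1}^p\varepsilon_j$. The variable $s_T$ has mean zero and is independent of all the $\varepsilon_j$, so

$$E\Big[\chi\,K_d\Big(z\varepsilon_0+h\sum_{j=1}^p\varepsilon_j\Big)\Big]\ge0.\tag{7}$$

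*Step 2: the derivatives of $K_d$.* Derivatives in this step are taken in the sense of distributions on $J^\circ$. Define

$$\Phi_h(x)=(3/h)^pE\Big[\chi\,K_d\Big(x+h\sum_{j=1}^p\varepsilon_j\Big)\Big].$$

This function is even. Since $E\varepsilon_j=0$ and $E\varepsilon_j^2=\frac13$, it converges to $K_d^{(p)}$ as $h\to0$. Its odd primitive therefore converges to $K_d^{(p-1)}$. As $z\varepsilon_0$ is uniform on $[-z,z]$, (7) says that $\int_0^z\Phi_h\ge0$. Hence

$$xK_d^{(2j)}\ge0\quad\text{on }J^\circ,\qquad j=0,1,2,\dots\tag{8}$$

Fix $j$ and let $F=K_d^{(2j)}$. The odd distribution $U=xF'-F$ has $U'=xF''\ge0$ by (8). So $U$ is a nondecreasing function that is nonnegative for $x>0$. For $x>0$ we then have $F/x\ge0$ and $(F/x)'=U/x^2\ge0$. It follows that $F$ agrees away from $0$ with an odd nondecreasing function $F_0$ that is $O(|x|)$ near $0$.

The measure $xF_0'-F_0$ equals $U$ away from $0$ and has no atom at $0$. Thus $F-F_0$ is supported at $0$ and is annihilated by $x\frac{d}{dx}-1$. This operator multiplies $\delta_0^{(k)}$ by $-(k+2)$, so $F=F_0$.

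Every even derivative of $K_d$ is therefore an odd nondecreasing function. So $K_d$ is smooth, its odd derivatives are nonnegative on $J^\circ$, and all its derivatives are nonnegative on $[0,\frac12)$. By Lemma 1 and parity, $K_d$ is analytic on $J^\circ$.

*Step 3: recovering $q$.* As $d\to0$, $K_d/(2d^2)\to q'$ as distributions on $J^\circ$. Hence $q^{(2k)}\ge0$ there for every $k\ge1$. Nonnegative distributions are measures, so $q$ is smooth on $J^\circ$. Its odd derivatives vanish at $0$ and are nondecreasing. Lemma 1 gives $q(r)=\sum_{k\ge1}c_kr^{2k}$ on $J^\circ$, with $c_k\ge0$.

For $r_0\in[\frac12,1)$ take $d=r_0/2$. The identity

$$q(r)=q(r-2d)+K_d(r-d)/d$$

shows that $q$ is analytic near $r_0$. So $q$ is analytic on $(-1,1)$. By the second part of Lemma 1 the series has radius of convergence at least $1$, and it represents $q$ on $(-1,1)$. Continuity and monotone convergence extend this to $r=1$. □

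## 4 LINEAR WEIGHT FUNCTIONS

In this section $g(r)=\beta-\gamma r$ with $0<\gamma<\beta$, as in the experiment of [1]. Pairing $y$ with $-y$ in (2) gives

$$H_i(x,s)=(a_i-\beta m_i)s+\gamma\int\Big(\max\{|x|,|y|\}\,s+|y|\operatorname{clip}_{|y|}(x)\Big)d\mu_i(y).\tag{9}$$

The slope in $x$ is at most $\gamma m_i/2\le a_i/2$ in absolute value, so every network is contractive.

### 4.1 Extreme News Agencies

Let $x^*$ be the equilibrium when each diet is replaced by $\frac{m_i}2(\delta_{-1/2}+\delta_{1/2})$. Then (9) is linear and, as in [4],

$$x^*=(I-W-\Lambda^*)^{-1}A^*s,$$

where $\Lambda^*=\operatorname{diag}(\gamma m_i/2)$ and $A^*=\operatorname{diag}(a_i-\beta m_i+\gamma m_i/2)$.

***Theorem 3.*** Let $g$ be linear and let the innate opinions be independent. For every network, every vector $v\ge0$ and every convex $\varphi$,

$$E\varphi(v^\top x)\le E\varphi(v^\top x^*).$$

In particular, $P(d)\le P(\frac12)$ in every two-agency network.

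*Proof:* For $s,s'\in J^n$, subtracting the equilibrium equations gives

$$(I-W-\Lambda)\big(x(s')-x(s)\big)=A(s'-s).$$

Here $\Lambda$ and $A$ are diagonal matrices of difference quotients of (9), so $|\Lambda|\le\Lambda^*$ and $0\le A\le A^*$. The matrix $(I-\Lambda)^{-1}W$ is strictly sub-stochastic, and

$$(I-W-\Lambda)^{-1}=\sum_{k\ge0}\big((I-\Lambda)^{-1}W\big)^k(I-\Lambda)^{-1}$$

is nonnegative and entrywise nondecreasing in $\Lambda$. Thus $v^\top x$ is nondecreasing in each $s_j$, with Lipschitz constant at most the coefficient of $s_j$ in $v^\top x^*$. Since $Ex=0$, Lemma 2 completes the proof. □

### 4.2 Intermediate News Agencies

For $\nu\ge0$, let $\pi_\nu$ be the law with density $(\nu+1)|2s|^\nu$ on $J$. Its mean absolute value is

$$\sigma_\nu=\frac{\nu+1}{2\nu+4}.$$

The law $\pi_0$ is uniform, with $\sigma_0=\frac14$, and $\sigma_\nu\to\frac12$ as $\nu\to\infty$.

***Theorem 4.*** Let $g$ be linear, let $\nu\ge0$ and $0<D<\sigma_\nu$, and let $f:[0,D]\to[0,\infty)$ be continuous. For every $\epsilon>0$ there are a constant $C>0$ and a two-agency network with independent $\pi_\nu$ innate opinions such that

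$$|C\,P(d)-f(d)|<\epsilon\quad\text{and}\quad|C\,V(d)-f(d)|<\epsilon\qquad\text{for all }d\in[0,D].$$

All weights $w_{ij}$ and exposures $\lambda_i$ can be taken positive.

The proof passes one individual's opinion through a chain of communities, each of which transmits it with a gain that depends on $d$. We first compute that gain.

For an individual with parameters $a$ and $\lambda$, put $c=2\lambda\gamma$ and $\alpha=a-2\lambda\beta\ge0$. If her peers contribute $u$, then by (9) her opinion $X(u,s)$ is the unique solution of

$$X=u+\alpha s+c\big(\max\{|X|,d\}\,s+d\operatorname{clip}_d(X)\big).\tag{10}$$

Let $R(u)=EX(u,s)$ with $s\sim\pi_\nu$. This function is odd and $(1-c/2)^{-1}$-Lipschitz.

***Lemma 3.*** Fix $\alpha=0$ or $\alpha\in(2D,2\sigma_\nu)$. As $c\to0$, uniformly for $d\in[0,D]$ and $|u|\le c$,

$$R(u)=u\big(1+cS(d)+O(c^2)\big).$$

In the first case $S(d)=d$. In the second, $S(d)=\sigma_\nu-\kappa d^{\nu+2}$ for a constant $\kappa>0$.

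*Proof:* Take $c\le\frac14$. The last term of (10) is at most $c\max\{|X|,d\}$ in absolute value.

Let $\alpha=0$. If $|u|\le d/2$, then $X=(u+cds)/(1-cd)$ lies in $[-d,d]$ and solves (10). Hence $R(u)=u/(1-cd)$. If $|u|>d/2$, then $d<2c$, $|X|\le2|u|$ and $|X-u|\le2c|u|$. Therefore

$$X=u+c\max\{|u|,d\}\,s+O(c^2|u|).$$

This gives $R(u)=u(1+O(c^2))$, which suffices because $cd=O(c^2)$.

Let $\alpha\in(2D,2\sigma_\nu)$. For $|u|\le c$ we have $|X|\le1$ and $|X-\alpha s|\le2c$. If $\alpha|s|<d-2c$, the map $u\mapsto X(u,s)$ has slope $(1-cd)^{-1}$ on $[-c,c]$. If $\alpha|s|>d+2c$, it has slope $(1-c|s|)^{-1}$. The remaining event has probability $O(c)$, and on it all slopes are $1+O(c)$. Since $R(0)=0$, the expansion holds with

$$S(d)=d\Pr(\alpha|s|<d)+E\big[|s|;\ \alpha|s|>d\big]=\sigma_\nu-\Big(\frac2\alpha\Big)^{\nu+1}\Big(\frac{2\sigma_\nu}\alpha-1\Big)d^{\nu+2}.$$

The last equality uses $d/\alpha<\frac12$, and $\kappa>0$ because $\alpha<2\sigma_\nu$. □

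*Proof of Theorem 4:* Let $\mathcal C$ be the closure, in the uniform norm on $[0,D]$, of the positive multiples of the curves $P$ of two-agency networks with independent $\pi_\nu$ innate opinions. Disjoint unions realize rational convex combinations of curves, so $\mathcal C$ is a closed convex cone.

*Step 1: exponential curves.* Fix $A,B\ge0$, a value $\alpha_1\in(2D,2\sigma_\nu)$, and a small $c>0$. Start with a root whose opinion is $s_0$. Layer $0$ consists of $N$ individuals who follow no agencies and give weight $c$ to the root.

Add $\lfloor A/c\rfloor$ layers with $\alpha=0$ and $\lfloor B/c\rfloor$ layers with $\alpha=\alpha_1$, numbered $1,\dots,L$. Each has $N$ members. A member of layer $l$ has exposure $c/(2\gamma)$ and $a_l=\alpha+c\beta/\gamma$, and divides weight $1-a_l$ evenly over layer $l-1$. Assumption 1 holds, and $c<a_l<1$ for small $c$.

Define $\xi_0=cs_0$ and $\xi_l=R_l((1-a_l)\xi_{l-1})$, where $R_l$ is the mean response of layer $l$. Each map in this recursion is $1$-Lipschitz and fixes $0$, so $|\xi_l|\le c$. Lemma 3 yields

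$$\xi_L=c\,s_0\prod_{l=1}^L(1-a_l)\cdot\exp\big(Ad+B(\sigma_\nu-\kappa d^{\nu+2})+O(c)\big),\tag{11}$$

uniformly in $d$ and $s_0$.

Given the earlier layers, the opinions in a layer are independent, identically distributed and in $J$. By induction, the mean of layer $L$ is within $(L+1)N^{-1/2}$ of $\xi_L$ in $L^2$, for every $d$.

Finally, add $M$ individuals who follow no agencies and divide weight $1-\eta$ evenly over layer $L$. For fixed $c$, let $N\to\infty$, $M/N\to\infty$ and $\eta\to0$. Then $P(d)\to E\xi_L^2$ uniformly. The factor before the exponential in (11) does not depend on $d$. Letting $c\to0$ and renaming the constants, we obtain

$$\exp\big(Ad-Bd^{\nu+2}\big)\in\mathcal C\qquad\text{for all }A,B\ge0.\tag{12}$$

*Step 2: density.* Let $\tau$ be a finite signed measure on $[0,D]$ whose integral against every member of $\mathcal C$ is nonnegative. By the Hahn–Banach theorem, $f\in\mathcal C$ will follow if we show that $\tau\ge0$. Put

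$$Q(d,t)=d^{\nu+2}-t^{\nu+2}-(\nu+2)t^{\nu+1}(d-t).$$

By (12), $e^{-BQ(\cdot,t)}\in\mathcal C$ for all $t,B\ge0$. Taking $t=0$ and $B\to\infty$ gives $\tau(\{0\})\ge0$.

Let $\phi\ge0$ be continuous with compact support in $(0,\infty)$. For $t$ in that support, $Q(d,t)$ is at least a fixed positive multiple of $(d-t)^2$. Laplace's method gives

$$\sqrt B\int\phi(t)e^{-BQ(d,t)}dt\ \longrightarrow\ \phi(d)\sqrt{\frac{2\pi}{(\nu+2)(\nu+1)d^\nu}}$$

boundedly on $[0,D]$, with limit $0$ at $d=0$. The left side has nonnegative $\tau$-integral, so the limit does too. As $\phi$ is arbitrary, $\tau\ge0$ on $(0,D]$.

*Step 3: the variance and positive weights.* We have shown that $f\in\mathcal C$, and Remark 1 extends the approximation from $P$ to $V$. Now mix $(W,\lambda)$, in a small proportion, with a strictly positive pair that satisfies Assumption 1. The mixture satisfies Assumption 1. By contraction its equilibrium is close to the original one, uniformly in $s$ and $d$. □

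*Corollary 3.* Let $g$ be linear and $0\le d<d'\le\frac12$. Then $P(d)\le P(d')$ holds for all two-agency networks with independent, identically distributed, symmetric innate opinions if and only if $d'=\frac12$. Any strict ranking of finitely many points of $[0,\frac12)$ is realized by both $P$ and $V$ on some such network.

*Proof:* Theorem 3 covers $d'=\frac12$. For the other claims, choose $\nu$ so that $\sigma_\nu$ exceeds all the points, and apply Theorem 4. □

***Remark 2.*** Theorem 4 holds however small $\gamma/\beta$ is. It concerns the shape of the curve: the constant $C$ is large, so the absolute polarization is small. Its networks are directed and contractive, but need not satisfy (3).

## 5 HOMOGENEOUS UNDIRECTED NETWORKS

A reversal does not require directed chains. It occurs among identical individuals whenever $g(|\cdot|)$ has a corner at zero, as the linear, logarithmic and sine weights of [1] all do.

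To see why, place both agencies at the center and shift a community slightly to the right. Its right-leaning members move away from the agencies and rely more on their innate opinions. Its left-leaning members move toward the agencies and rely less on theirs. Both changes reinforce the shift. Separating the agencies removes this feedback.

***Theorem 5.*** Suppose that $g(r)=\beta-\gamma r+o(r)$ as $r\downarrow0$, with $\gamma>0$. There is a connected, contractive two-agency network with symmetric $W$, equal $a_i$, equal $\lambda_i$ and independent uniform innate opinions, satisfying (3), such that $P(d)<P(0)$ and $V(d)<V(0)$ for some $d>0$.

*Proof:* Fix $\theta>0$ with $\theta\max\{\beta,\ell\}<\frac14$. Put $\alpha=1-2\theta\beta$ and $\Gamma=2\theta\gamma<\frac12$. Take $n$ individuals with

$$a=n^{-1/2},\qquad w_{ij}=(1-a)/n,\qquad\lambda_i=a\theta.$$

This network is contractive and satisfies (3). Let $d=a\alpha\omega$, where $\omega\ge0$ is fixed and $n\to\infty$. The equilibrium satisfies

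$$x_i=(1-a)\bar x+a\alpha s_i+ae_i,\qquad\bar x=\alpha\bar s+\bar e,\tag{13}$$

where $e_i=\theta\big(q(x_i+d)(s_i+d)+q(x_i-d)(s_i-d)\big)$.

We have $|e_i|\le(|x_i|+d)/2$ and $|x_i|\le|\bar x|+a/2$. Together with (13), these give $\max_i|x_i|\le2|\bar s|+d+a$. Set $\xi_i=x_i/(a\alpha)$ and $\zeta_n=\sqrt n\,\bar s$. Then

$$\max_i|\xi_i|\le C_\omega(1+|\zeta_n|)\tag{14}$$

for a constant $C_\omega$ that does not depend on $n$.

Below, $o(1)$ denotes convergence to zero in probability, uniformly in $i$. By (13), (14) and the expansion of $g$,

$$\xi_i=\bar\xi+s_i+o(1),\qquad\frac{e_i}{a\alpha}=\Gamma s_i\max\{|\xi_i|,\omega\}+o(1).$$

Let $\psi_\omega(u)=E[s_1\max\{|u+s_1|,\omega\}]$, which is odd and $\frac14$-Lipschitz. The law of large numbers holds uniformly for $u$ in compact sets, so (13) gives

$$\bar\xi-\Gamma\psi_\omega(\bar\xi)=\zeta_n+o(1).$$

Let $F_\omega$ be the inverse of $u\mapsto u-\Gamma\psi_\omega(u)$. It is odd, increasing and $2$-Lipschitz. The variables $\zeta_n$ converge in law to $\zeta\sim\mathcal N(0,\frac1{12})$ and have bounded fourth moments. Hence (14) provides uniform integrability, and

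$$\frac{P(a\alpha\omega)}{(a\alpha)^2}\longrightarrow\frac1{12}+EF_\omega(\zeta)^2.\tag{15}$$

For $u>0$ we have $\psi_0(u)=\frac12E[s_1(|u+s_1|-|u-s_1|)]>0$. Thus $|F_0(z)|>|z|$ for $z\ne0$, and $EF_0(\zeta)^2>E\zeta^2$.

On the other hand, $\psi_\omega(u)=0$ for $|u|\le\omega-\frac12$. So $F_\omega(z)=z$ for $|z|\le\omega-\frac12$, and $EF_\omega(\zeta)^2\to E\zeta^2$ as $\omega\to\infty$. By (15), $P(d)<P(0)$ when $\omega$ and then $n$ are large.

By Remark 1, $k$ disjoint copies also have $V(d)<V(0)$ for large $k$. To connect them, mix their weight matrix in a small proportion with the matrix whose entries all equal $(1-a)/(kn)$. This preserves symmetry, the values $a_i$, condition (3) and, by continuity, both strict inequalities. □

## 6 CONCLUSION

Under symmetric news diets, confirmation bias alone does not imply that polarized news polarizes the public. In the two senses of Theorem 2, the implication holds on all networks exactly when the discount $\beta-g$ is a power series in the squared distance with nonnegative coefficients. Quadratic discounting qualifies and linear discounting does not. With linear weights and independent innate opinions, extreme agencies maximize the mean-square opinion, while the ranking of all other distances depends on the network and the innate law. The monotone curve found in [1] is therefore not a general property of that model.

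Two questions remain open:

- Which weight functions make $P$ alone monotone when the innate opinions are independent and uniform? Theorem 1 shows that $g\in\mathcal G$ suffices, and Theorem 5 excludes $g'(0)<0$.
- Which comparisons survive when the news diets are not symmetric?

## REFERENCES

[1] Y. Mao, S. Bolouki, and E. Akyol, "Spread of information with confirmation bias in cyber-social networks," arXiv:1803.06377, 2018.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[3] M. Prior, "Media and political polarization," *Annu. Rev. Polit. Sci.*, vol. 16, 2013.

[4] Y. Mao, E. Akyol, and N. Hovakimyan, "Impact of confirmation bias on competitive information spread in social networks," arXiv:1908.09812.

[5] M. H. Abedinzadeh and E. Akyol, "Multidimensional opinion dynamics with confirmation bias: A multi-layer framework," arXiv:2603.21081, 2026.

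[6] C. Out, S. Tu, S. Neumann, and A. N. Zehmakan, "The impact of external sources on the Friedkin–Johnsen model," in *Proc. CIKM*, 2024.

[7] N. Fraiman, T.-C. Lin, and M. Olvera-Cravioto, "Opinion dynamics on directed complex networks," arXiv:2209.00969.

[8] P. Dandekar, A. Goel, and D. T. Lee, "Biased assimilation, homophily, and the dynamics of polarization," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[9] M. S. Alvim, B. Amorim, S. Knight, S. Quintero, and F. Valencia, "A formal model for polarization under confirmation bias in social networks," arXiv:2112.09542.

[10] R. Hegselmann and U. Krause, "Opinion dynamics under the influence of radical groups, charismatic leaders, and other constant signals: A simple unifying model," *Netw. Heterog. Media*, vol. 10, 2015.

[11] O. Zheng and M. A. Porter, "Drift behavior in a bounded-confidence opinion model with media influence," arXiv:2606.28318, 2026.

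[12] R. B. Griffiths, "Correlations in Ising ferromagnets. I," *J. Math. Phys.*, vol. 8, 1967.

[13] J. Ginibre, "General formulation of Griffiths' inequalities," *Commun. Math. Phys.*, vol. 16, 1970.

[14] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, vol. 9, 1942.

[15] G. Debreu, "Excess demand functions," *J. Math. Econ.*, vol. 1, 1974.

[16] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941, ch. IV.

[17] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge Univ. Press, 2009, Theorem IV.6.

[18] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.
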